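\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\msf}{\mathsf}
\newcommand{\mc}{\mathcal}
\newcommand{\Imp}{\Rightarrow}
\newcommand{\GP}{G_{\mathsf{PAL}}}
\newcommand{\GE}{G_{\mathsf{EL}}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sF}{\mathsf{F}}

\begin{document}
\mainmatter

\title{A Short Proof of Termination and Cut Admissibility for a Labelled
Calculus of Public Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Termination and Cut Admissibility for Public Announcements}
\institute{}
\maketitle

\begin{abstract}
Wu, van Ditmarsch and Chen gave a labelled sequent calculus for public
announcement logic over $\msf{S5}$, with finitely many agents and without
common knowledge. We give a short, self-contained proof that this calculus is
sound and complete, admits weakening, contraction and cut, and has a
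terminating proof search. A counting argument shows that a search without
redundant steps stops, in any order of the rules, with a derivation or a finite
countermodel. The other results follow from this and soundness.
\end{abstract}

\section{Introduction}

Multi-agent epistemic logic ($\msf{EL}$) describes the knowledge of each agent
by an $\msf{S5}$ modality. Public announcement logic ($\msf{PAL}$), which goes
back to Plaza \cite{plaza}, adds formulas $[\varphi]\psi$, saying that $\psi$
holds after any truthful announcement of $\varphi$. Announcements can be pushed
through the other operators, and finally removed, by equivalences known as
\emph{reduction axioms} (see \cite{del}).

Wu, van Ditmarsch and Chen \cite{wdc} turned these equivalences into sequent
rules and added them to a labelled calculus $\GE$ for $\msf{EL}$
\cite{hakli,negri05}. They showed that the resulting calculus $\GP$ is sound
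and complete, admits weakening, contraction and cut, and has a terminating
proof search. Their proof has four parts. The structural theory of $\GE$,
including cut elimination, is adapted from Negri \cite{negri05}. It is carried
over to $\GP$ along a translation, by a nested induction on derivations and
formulas. Completeness is then inherited from a Hilbert system. Termination is
treated separately, through minimal derivations and permutations of rules.

In this paper, we prove the same results for the same calculus without any of
these four parts. Besides an elementary check of the rules, there are two
lemmas. The first says that root-first search stops if redundant steps are
forbidden. The reason is that each labelled formula on a branch produces
boundedly many others, all of lower complexity. The second says that a branch
which stops at a non-initial sequent describes a countermodel. So the derivable
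sequents are exactly the valid ones, and every rule that preserves validity is
admissible. The translation theorem of \cite{wdc} becomes a corollary. No
result from the literature is assumed.

Reading countermodels off a failed search is a classical method, developed for
labelled calculi in \cite{garg,negri14}. The closest argument to ours is that
of B\'ilkov\'a, Fussner and Kuznets \cite{bfk}, for a different calculus
without announcements. Section~\ref{sec:conc} says which ideas are already
there.

The paper proceeds as follows. Section~\ref{sec:pre} fixes notation.
Section~\ref{sec:calc} recalls $\GP$ and checks its rules.
Section~\ref{sec:dec} proves termination and completeness.
Section~\ref{sec:adm} deduces the admissibility results and the translation
theorem. Section~\ref{sec:conc} compares the proof with earlier work.

\section{Preliminaries}\label{sec:pre}

\subsection{$\msf{EL}$ and $\msf{PAL}$}

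Fix a denumerable set $\msf{Prop}$ of variables and a finite set $\msf{Ag}$ of
agents. \emph{Formulas} are generated by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\land\varphi \mid
\varphi\to\varphi \mid K_a\varphi \mid [\varphi]\varphi
\qquad (p\in\msf{Prop},\ a\in\msf{Ag}).
\]
A \emph{model} $\mc{M}=(W,\{R_a\}_{a\in\msf{Ag}},V)$ consists of a nonempty set
$W$ of states, equivalence relations $R_a$ on $W$, and a map
$V:\msf{Prop}\to\mc{P}(W)$. The Boolean connectives are read classically, and
\[
\begin{array}{lcl}
\mc{M},w\Vdash p &\text{ iff }& w\in V(p),\\
\mc{M},w\Vdash K_a\varphi &\text{ iff }&
  \mc{M},v\Vdash\varphi \text{ whenever } wR_av,\\
\mc{M},w\Vdash [\varphi]\psi &\text{ iff }&
  \mc{M},w\nVdash\varphi \text{ or } \mc{M}^\varphi,w\Vdash\psi.
\end{array}
\]
Here $\mc{M}^\varphi$ is the restriction of $\mc{M}$ to
$W^\varphi=\{v\in W\mid \mc{M},v\Vdash\varphi\}$. The logic $\msf{PAL}$
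consists of the formulas true at all states of all models, and $\msf{EL}$ is
its announcement-free part.

\subsection{Labelled sequents}

Fix an infinite list of \emph{labels} $x,y,z,\dots$ An \emph{expression}
$\sigma$ is a \emph{labelled formula} $x:\varphi$ or a \emph{relational atom}
$x\sim_a y$. In a \emph{sequent} $\Gamma\Imp\Delta$, both sides are finite
multisets of expressions.

We record sides by signs. Thus $\Gamma\Imp\Delta$ is identified with the
multiset of \emph{signed expressions} $\sT\sigma$ for $\sigma\in\Gamma$ and
$\sF\sigma$ for $\sigma\in\Delta$. When $\sigma$ is a labelled formula, we call
$\sT\sigma$ and $\sF\sigma$ \emph{signed formulas}.

An \emph{interpretation} is a model $\mc{M}$ with a map $f$ from the set of all
labels to its states. It makes $x:\varphi$ true if $\mc{M},f(x)\Vdash\varphi$,
and $x\sim_a y$ true if $f(x)R_af(y)$. It \emph{realizes} $\sT\sigma$ if
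$\sigma$ is true, and $\sF\sigma$ if $\sigma$ is false. A \emph{countermodel}
of a sequent $S$ is an interpretation realizing every member of $S$, and $S$ is
\emph{valid} if it has none. In particular, $\varphi\in\msf{PAL}$ iff
${}\Imp x:\varphi$ is valid.

We write $G\vdash S$ if $S$ has a derivation in the calculus $G$, and
$G\vdash_h S$ if it has one of height at most $h$.

\section{The labelled sequent calculus for $\msf{PAL}$}\label{sec:calc}

Call a formula \emph{local} if it is neither a variable nor of the form
$K_a\varphi$. Each local formula $\theta$ matches exactly one row of the
following table. The row gives its \emph{shape} and its one or two
\emph{components} $\alpha,\beta$.
\[
\begin{array}{c@{\qquad}l@{\qquad}l@{\qquad}l@{\qquad}l}
\text{row} & \theta & \text{shape} & \alpha & \beta\\ \hline
\neg & \neg\varphi & \neg\alpha & \varphi & \\
\land & \varphi\land\psi & \alpha\land\beta & \varphi & \psi\\
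\to & \varphi\to\psi & \alpha\to\beta & \varphi & \psi\\
\mathrm{R1} & [\varphi]p & \alpha\to\beta & \varphi & p\\
\mathrm{R2} & [\varphi]\neg\psi & \alpha\to\beta & \varphi &
  \neg[\varphi]\psi\\
\mathrm{R3} & [\varphi](\psi\land\chi) & \alpha\land\beta & [\varphi]\psi &
  [\varphi]\chi\\
\mathrm{R4} & [\varphi](\psi\to\chi) & \alpha\to\beta & [\varphi]\psi &
  [\varphi]\chi\\
\mathrm{R5} & [\varphi]K_a\psi & \alpha\to\beta & \varphi &
  K_a[\varphi]\psi\\
\mathrm{R6} & [\varphi][\psi]\chi & \alpha &
  [\varphi\land[\varphi]\psi]\chi &
\end{array}
\]
The only component of $K_a\varphi$ is $\varphi$, and a variable has none.

\begin{definition}
The calculus $\GP$ has the following initial sequents and rules.

\smallskip\noindent
(1) Initial sequents: $\sigma,\Gamma\Imp\Delta,\sigma$, where $\sigma$ is of
the form $x:p$ or $x\sim_a y$.

\smallskip\noindent
(2) Local rules, with principal formula $x:\theta$, according to the shape of
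$\theta$:
\begin{align*}
\neg\alpha:\quad
&\frac{\Gamma\Imp\Delta,x:\alpha}{x:\theta,\Gamma\Imp\Delta}
&&\frac{x:\alpha,\Gamma\Imp\Delta}{\Gamma\Imp\Delta,x:\theta}\\[1ex]
\alpha\land\beta:\quad
&\frac{x:\alpha,x:\beta,\Gamma\Imp\Delta}{x:\theta,\Gamma\Imp\Delta}
&&\frac{\Gamma\Imp\Delta,x:\alpha\quad\Gamma\Imp\Delta,x:\beta}
       {\Gamma\Imp\Delta,x:\theta}\\[1ex]
\alpha\to\beta:\quad
&\frac{\Gamma\Imp\Delta,x:\alpha\quad x:\beta,\Gamma\Imp\Delta}
      {x:\theta,\Gamma\Imp\Delta}
&&\frac{x:\alpha,\Gamma\Imp\Delta,x:\beta}{\Gamma\Imp\Delta,x:\theta}\\[1ex]
\alpha:\quad
&\frac{x:\alpha,\Gamma\Imp\Delta}{x:\theta,\Gamma\Imp\Delta}
&&\frac{\Gamma\Imp\Delta,x:\alpha}{\Gamma\Imp\Delta,x:\theta}
\end{align*}
(3) Modal rules, with principal formula $x:K_a\varphi$:
\[
(K_a{\Imp})~\frac{y:\varphi,x:K_a\varphi,x\sim_a y,\Gamma\Imp\Delta}
                 {x:K_a\varphi,x\sim_a y,\Gamma\Imp\Delta}
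\qquad
({\Imp}K_a)~\frac{x\sim_a y,\Gamma\Imp\Delta,y:\varphi}
                 {\Gamma\Imp\Delta,x:K_a\varphi}
\]
In $({\Imp}K_a)$, the label $y$ must be absent from the conclusion.

\smallskip\noindent
(4) Relational rules:
\begin{gather*}
(\mathrm{Ref}_a)~\frac{x\sim_a x,\Gamma\Imp\Delta}{\Gamma\Imp\Delta}
\qquad
(\mathrm{Sym}_a)~\frac{y\sim_a x,x\sim_a y,\Gamma\Imp\Delta}
                      {x\sim_a y,\Gamma\Imp\Delta}\\[1ex]
(\mathrm{Trans}_a)~\frac{x\sim_a z,x\sim_a y,y\sim_a z,\Gamma\Imp\Delta}
                        {x\sim_a y,y\sim_a z,\Gamma\Imp\Delta}
\end{gather*}
The calculus $\GE$ is the restriction of $\GP$ to announcement-free sequents.
\end{definition}

Written out row by row, (2) gives exactly the six propositional rules and the
twelve reduction rules of \cite{wdc}. We have only grouped them, in the manner
of Smullyan's uniform notation \cite{smullyan}.

We use the usual complexity measure for $\msf{PAL}$ \cite[Definition 7.21]{del}.
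The lemma after it is also standard, and we include its proof.

\begin{definition}
The \emph{complexity} of a formula is the positive integer given by
\begin{gather*}
c(p)=1,\qquad c(\neg\varphi)=c(K_a\varphi)=1+c(\varphi),\qquad
c([\varphi]\psi)=(4+c(\varphi))\,c(\psi),\\
c(\varphi\land\psi)=c(\varphi\to\psi)=1+\max\{c(\varphi),c(\psi)\}.
\end{gather*}
\end{definition}

\begin{lemma}\label{lem:comp}
(1) The components of a formula have smaller complexity than the formula.
(2) A local formula and its shape are true at the same states of every model.
\end{lemma}

\begin{proof}
Only formulas $\theta=[\varphi]\xi$ need an argument.

(1) Put $k=4+c(\varphi)$, so that $c(\theta)=k\,c(\xi)\ge k\ge5$. The
components $\varphi$ and $p$ have complexity below $k$. In R2 and R5,
$c(\beta)=1+k\,c(\psi)<k(1+c(\psi))=c(\theta)$. In R3 and R4, the components
have complexities $k\,c(\psi)$ and $k\,c(\chi)$, and $c(\psi),c(\chi)<c(\xi)$.
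In R6,
\[
c(\alpha)=(5+k\,c(\psi))\,c(\chi)<(4k+k\,c(\psi))\,c(\chi)=c(\theta).
\]

(2) Outside $W^\varphi$, both $\theta$ and its shape are true. Let
$w\in W^\varphi$. Any formula $[\varphi]\eta$ is true in $\mc{M}$ outside
$W^\varphi$, and on $W^\varphi$ it has the value that $\eta$ has in
$\mc{M}^\varphi$. This settles R1--R4. It also shows that $K_a[\varphi]\psi$
holds at $w$ iff $\mc{M}^\varphi,v\Vdash\psi$ for all $v\in W^\varphi$ with
$wR_av$, which settles R5. Finally, it shows that $\varphi\land[\varphi]\psi$
defines in $\mc{M}$ the same set $U$ as $\psi$ defines in $\mc{M}^\varphi$. So
both formulas in R6 say that, if $w\in U$, then $\chi$ holds at $w$ in the
restriction of $\mc{M}$ to $U$. \qed
\end{proof}

Each premise of a local rule replaces the signed principal formula $e$ by one
or two signed formulas. We call the set of these an \emph{alternative} of $e$.
For instance, the alternatives of $\sT(x:[\varphi]p)$ are $\{\sF(x:\varphi)\}$
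and $\{\sT(x:p)\}$. Lemma~\ref{lem:comp}(2) and the truth tables of the four
shapes give, for every interpretation:
\begin{equation}\label{eq:alt}
e\text{ is realized iff all members of some alternative of }e
\text{ are realized.}\tag{$*$}
\end{equation}

\begin{lemma}\label{lem:sound}
Every sequent derivable in $\GP$ is valid.
\end{lemma}

\begin{proof}
Initial sequents have no countermodel. For each rule other than $({\Imp}K_a)$,
a countermodel of the conclusion is a countermodel of some premise. This holds
for local rules by \eqref{eq:alt}, for $(K_a{\Imp})$ by the clause for $K_a$,
and for relational rules because $R_a$ is an equivalence relation. A
countermodel of the conclusion of $({\Imp}K_a)$ has a state $v$ with $f(x)R_av$
at which $\varphi$ fails. Since $y$ is absent from the conclusion, resetting
$f(y)$ to $v$ gives a countermodel of the premise. \qed
\end{proof}

\section{Decidability and completeness}\label{sec:dec}

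From now on, rules are read from conclusion to premises. A \emph{branch} is a
sequence of sequents $S_0,\dots,S_n$ in which $S_{i+1}$ is obtained from $S_i$
by applying a rule and choosing a premise. With a branch we associate:
\begin{itemize}
\item its \emph{history} $H$, the set of signed expressions occurring in some
$S_i$;
\item the set $L$ of labels occurring in $H$;
\item for each agent $a$, the least equivalence relation $\approx_a$ on $L$
containing all pairs $(x,y)$ with $\sT(x\sim_a y)\in H$. Its classes are the
\emph{$a$-classes}.
\end{itemize}

\begin{definition}
Let $S_0,\dots,S_n$ be a branch with $S_n$ not initial. An application of a
rule to $S_n$ is \emph{permitted} if it meets the following conditions.
\begin{description}
\item[(P1)] Every premise contains a signed expression that is not in $H$.
\item[(P2)] If the rule is $(\mathrm{Ref}_a)$, its label $x$ is in $L$.
\item[(P3)] If the rule is $({\Imp}K_a)$ with principal formula $x:K_a\varphi$,
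there is no $z\approx_a x$ with $\sF(z:\varphi)\in H$, and the new label $y$ is
the first label outside $L$.
\end{description}
A \emph{search} from $S$ starts with the one-node tree $S$. As long as some
non-initial leaf has an application permitted for its branch, the search
chooses any such application and adds its premises above the leaf. A
\emph{search branch} is a branch built by permitted applications.
\end{definition}

\begin{example}
Start from $x:K_a\neg K_ap\Imp{}$ and apply $(\mathrm{Ref}_a)$, $(K_a{\Imp})$,
the left rule for $\neg$, $({\Imp}K_a)$, $(K_a{\Imp})$, and the left rule for
$\neg$ again. We reach
\[
x\sim_a x,\ x\sim_a y,\ x:K_a\neg K_ap\ \Imp\ y:p,\ y:K_ap .
\]
With the help of $(\mathrm{Trans}_a)$, the last three steps could be repeated
forever without violating (P1). They are blocked by (P3), because
$y\approx_a y$ and $\sF(y:p)\in H$.
\end{example}

\begin{lemma}\label{lem:bound}
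For every sequent $S_0$, the search branches from $S_0$ have bounded length.
\end{lemma}

\begin{proof}
Let $S_0$ have $\ell$ labels and $s$ signed formulas, all of complexity at most
$d$. If $S_0$ is empty, nothing is permitted, so assume $\ell\ge1$. Let $\Phi$
be the closure under components of the set of formulas in $S_0$. A formula has
at most two components, so $\Phi$ is finite by Lemma~\ref{lem:comp}(1). Put
$N=\ell+|\Phi|+1$, and fix a search branch from $S_0$. All formulas on it
belong to $\Phi$.

\smallskip\noindent
\emph{Step 1: every $a$-class has at most $N$ labels.}
Follow the $a$-classes as the branch grows. A relational rule only adds an atom
$x\sim_b y$ for which $x\approx_b y$ already holds; for $(\mathrm{Ref}_b)$ this
is (P2). So the classes change only at applications of $({\Imp}K_b)$. If
$b\ne a$, the new label forms an $a$-class of its own. If $b=a$ and the
principal formula is $x:K_a\varphi$, the new label $y$ joins the class of $x$,
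and $\sF(y:\varphi)$ enters $H$. By (P3), this class never grows again on
account of the same $\varphi$. Thus classes never merge, each starts with at
most $\ell$ labels, and each gains at most $|\Phi|$ labels.

\smallskip\noindent
\emph{Step 2: $H$ contains at most $sN^d$ signed formulas.}
A signed formula of $H$ that is not in $S_0$ first appears at an application of
a local or modal rule. Call the signed principal formula of that application
its \emph{parent}. A child has smaller complexity than its parent, by
Lemma~\ref{lem:comp}(1). A local parent has at most $2\le N$ children. The
children of $\sT(x:K_a\varphi)$ or $\sF(x:K_a\varphi)$ have the sign of their
parent and the form $y:\varphi$ with $y\approx_a x$, so by Step~1 there are at
most $N$ of them. Hence the signed formulas of $H$ form a forest with at most
$s$ roots, at most $d$ levels and at most $N$ children per node. It has at most
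$s(1+N+\dots+N^{d-1})\le sN^d$ nodes.

\smallskip
Every new label is introduced together with a signed formula carrying it.
Therefore $|L|\le m$, where $m=\ell+sN^d$. By (P1), each step adds to $H$ a
signed formula or some $\sT(x\sim_a y)$. So the branch has at most
$m+|\msf{Ag}|\,m^2$ steps. \qed
\end{proof}

\begin{lemma}\label{lem:model}
Let $S_0,\dots,S_n$ be a search branch such that $S_n$ is not initial and no
application to $S_n$ is permitted. Then $S_0$ has a finite countermodel.
\end{lemma}

\begin{proof}
Every interpretation is a countermodel of the empty sequent, so assume
$L\ne\emptyset$. A signed expression can disappear along a branch only as the
principal formula of a local rule or of $({\Imp}K_a)$. Every member of $H$ that
has not been used in this way is still in $S_n$. This gives five facts.
\begin{enumerate}
\item[(a)] \emph{If $\sigma$ is $x:p$ or $x\sim_a y$, then $\sT\sigma$ and
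$\sF\sigma$ are not both in $H$.} Otherwise $S_n$ would be initial.

\item[(b)] \emph{$x\approx_a y$ iff $\sT(x\sim_a y)\in H$.} The right-hand side
already defines an equivalence relation on $L$, since a failure of reflexivity,
symmetry or transitivity would permit a relational rule.

\item[(c)] \emph{If $\sT(x:K_a\varphi)\in H$ and $x\approx_a y$, then
$\sT(y:\varphi)\in H$.} Otherwise, by (b), $(K_a{\Imp})$ would be permitted.

\item[(d)] \emph{If $\sF(x:K_a\varphi)\in H$, then $\sF(y:\varphi)\in H$ for
some $y\approx_a x$.} If this signed formula has been principal, that step
supplied $y$. If not, it is in $S_n$, and without such a $y$ the rule
$({\Imp}K_a)$ would be permitted.

\item[(e)] \emph{If $e\in H$ is a signed local formula, then $H$ includes an
alternative of $e$.} If $e$ has been principal, that step supplied the
alternative. If not, $e$ is in $S_n$ and its rule violates (P1), so some
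premise lies entirely in $H$.
\end{enumerate}
Take the finite model $(L,\{\approx_a\}_{a\in\msf{Ag}},V)$ with
$V(p)=\{x\mid\sT(x:p)\in H\}$. Let $f$ be the identity on $L$ and arbitrary on
other labels. We claim that this interpretation realizes every member of $H$,
and hence of $S_0$. For relational atoms and variables, this follows from (a),
(b) and the choice of $V$. For the other signed formulas we use induction on
complexity, with Lemma~\ref{lem:comp}(1). The case of $K_a\varphi$ follows from
(c) and (d), and the case of a local formula from (e) and \eqref{eq:alt}. \qed
\end{proof}

\begin{theorem}[Termination, Soundness and Completeness]\label{thm:main}
Let $S$ be any sequent. The searches from $S$ all stop, and there are only
finitely many of them. Moreover, for any one of these searches, the following
are equivalent:
\begin{enumerate}
\item[(1)] the search ends with a derivation of $S$;
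\item[(2)] $\GP\vdash S$;
\item[(3)] $S$ is valid;
\item[(4)] $S$ has no finite countermodel.
\end{enumerate}
In particular, proof search decides derivability in $\GP$, and
$\varphi\in\msf{PAL}$ iff $\GP\vdash{}\Imp x:\varphi$.
\end{theorem}

\begin{proof}
Rules have at most two premises, so Lemma~\ref{lem:bound} bounds the size of
the trees built from $S$. At each leaf there are finitely many permitted
applications, by (P2), (P3) and the finiteness of $\msf{Ag}$, and they can be
computed from the branch. So the searches are effective, all stop, and are
finite in number.

The implications from (1) to (2) and from (3) to (4) are trivial, and that from
(2) to (3) is Lemma~\ref{lem:sound}. If (1) fails, the final tree has a
non-initial leaf at which nothing is permitted. Then (4) fails by
Lemma~\ref{lem:model}. \qed
\end{proof}

\section{Admissibility of the structural rules}\label{sec:adm}

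A rule is \emph{admissible} if its conclusion is derivable whenever its
premises are.

\begin{corollary}\label{cor:adm}
The following rules are admissible in $\GP$, where $\sigma$ is any labelled
formula or relational atom:
\begin{gather*}
(w{\Imp})~\frac{\Gamma\Imp\Delta}{\sigma,\Gamma\Imp\Delta}
\qquad
({\Imp}w)~\frac{\Gamma\Imp\Delta}{\Gamma\Imp\Delta,\sigma}\\[1ex]
(c{\Imp})~\frac{\sigma,\sigma,\Gamma\Imp\Delta}{\sigma,\Gamma\Imp\Delta}
\qquad
({\Imp}c)~\frac{\Gamma\Imp\Delta,\sigma,\sigma}{\Gamma\Imp\Delta,\sigma}\\[1ex]
(\mathit{Cut})~\frac{\Gamma\Imp\Delta,\sigma\qquad\sigma,\Gamma'\Imp\Delta'}
                    {\Gamma,\Gamma'\Imp\Delta,\Delta'}
\end{gather*}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it is enough that the rules preserve validity. For
weakening and contraction, a countermodel of the conclusion is one of the
premise. A countermodel of the conclusion of $(\mathit{Cut})$ is one of the
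left premise if it makes $\sigma$ false, and one of the right premise
otherwise. \qed
\end{proof}

This completes the proof of the results announced in the abstract. We also
recover the translation theorem of \cite{wdc}, with its bound on heights.

\begin{definition}
Put $t(p)=p$ and $t(K_a\varphi)=K_at(\varphi)$. For local $\theta$, let
$t(\theta)$ be the shape of $\theta$ with $t(\alpha),t(\beta)$ in place of
$\alpha,\beta$. For a sequent $S$, let $t(S)$ result from replacing each
$x:\varphi$ by $x:t(\varphi)$.
\end{definition}

This is the translation used in \cite{del,wdc}. By Lemma~\ref{lem:comp} and
induction on complexity, $t(\varphi)$ is well defined, announcement-free and
equivalent to $\varphi$.

\begin{corollary}\label{cor:tr}
For every sequent $S$:
\begin{enumerate}
\item[(1)] $\GE\vdash t(S)$ implies $\GP\vdash S$;
\item[(2)] $\GP\vdash_h S$ implies $\GE\vdash_h t(S)$.
\end{enumerate}
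\end{corollary}

\begin{proof}
(1) By Lemma~\ref{lem:sound}, $t(S)$ is valid. Hence $S$ is valid, and
Theorem~\ref{thm:main} applies.

(2) Apply $t$ to every sequent in the derivation. Since $t$ fixes labels and
variables and commutes with $K_a$, it preserves initial sequents and
applications of modal and relational rules. A local rule of shape $\neg\alpha$,
$\alpha\land\beta$ or $\alpha\to\beta$ becomes a rule of $\GE$ for that
connective. A local rule of shape $\alpha$ becomes a repetition of a sequent,
which we delete. \qed
\end{proof}

\section{Conclusion, comparison and future research}\label{sec:conc}

We have obtained termination, completeness and the admissibility of the
structural rules for $\GP$ from a single analysis of proof search. Completeness
holds for all sequents, whatever relational atoms they contain on either side,
and this is what makes Corollary~\ref{cor:adm} immediate. All that the proof
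uses about announcements is Lemma~\ref{lem:comp}.

Compared with \cite{wdc}, the proofs of Theorem~\ref{thm:main} and
Corollary~\ref{cor:adm} never transform one derivation into another. They need
no substitution, inversion or permutation lemma, no cut elimination for $\GE$,
no translation and no Hilbert system. Accordingly, we do not reprove the
auxiliary statements of \cite{wdc} on minimal derivations, or the
height-preserving structural rules of $\GE$ quoted there from \cite{negri05}.
Our proof of cut admissibility is semantic. It computes a cut-free derivation
of the conclusion by searching for one, and gives no stepwise procedure for
reducing cuts.

Several ingredients are known. Garg, Genovese and Negri \cite{garg} and Negri
\cite{negri14} extract countermodels from root-first search in labelled
calculi, and Lemma~\ref{lem:model} is an argument of this kind. Hansen
\cite{hansen} used reduction axioms as rules of terminating tableaux.
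B\'ilkov\'a, Fussner and Kuznets \cite{bfk} derive completeness and cut
admissibility from terminating search in a calculus for multi-agent $\msf{S5}$
whose sequents are trees of hypersequents. Our (P3) corresponds to their
saturation condition for boxes, and Step~1 of Lemma~\ref{lem:bound} to their
bound on the size of clusters \cite[Definition 11 and Lemma 12]{bfk}.

The difference from \cite{bfk} lies in Step~2. Their search follows a
prescribed order of rules, and their termination proof bounds the depth of the
tree of worlds in terms of modal depth, in a calculus where formulas can also
move towards the root. We count the descendants of formulas instead. Complexity
then drops along every edge, wherever the formula moves. So we need no tree
structure on labels, no notion of modal depth and no order of rules, and the
same count handles announcements and end sequents with cycles of relational
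atoms. To deduce the present results from \cite{bfk}, one would still have to
pass between the two calculi, treat sequents that are not tree-like, and prove
the translation theorem.

Other proof systems for announcements and actions include the tableaux of
Balbiani et al.\ \cite{balbiani}, the labelled calculus of Nomura, Sano and
Tojo \cite{nomura} over $\msf{K}$, the reduction-based calculus of Wirsing and
Knapp \cite{wirsing} over $\msf{S4}$, and the dynamic hypersequents of
Lerouvillois and Poggiolesi \cite{lp25,lp26} over $\msf{S5}$. The results in
these papers concern calculi other than $\GP$.

The bound in Lemma~\ref{lem:bound} is crude, and we make no claim that the
search is of optimal complexity. It would be useful to find an efficient order
for the permitted steps. Another direction is to apply the argument to other
logics with reduction axioms, such as action model logic, starting from an
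analogue of Lemma~\ref{lem:comp}.

\end{document}
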